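# Sharp Risk Bounds for the Regression Approach to Structured Output Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the empirical quadratic risk and the norm of a structured predictor control its prediction risk. We first show that the uniform bound of Giguère et al. (2013) is false as stated, because it lacks a logarithmic factor. We replace it by a bound that holds for all predictors, in feature spaces of any dimension, with a single logarithm. A matching lower bound shows that the trade-off between its two leading constants is exact. We then prove a second bound, for the ridge regression predictor, in which the norm of the predictor does not appear. It attains the optimal leave-one-out constant with high probability.

## 1. Introduction

In structured output prediction, a learner maps inputs to objects such as strings, trees, or graphs. Finding the best output for a given input is often intractable, so it is desirable to avoid this search during training. The regression approach of Cortes et al. (2007) does so by fitting a linear operator $\mathbf W$ between an input feature space and an output feature space.

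Giguère et al. (2013) proposed a PAC-Bayes justification for this approach. Their Theorem 4 concerns finite-dimensional feature spaces and $m$ training examples. It bounds the prediction risk of every $\mathbf W$ by about $15.8$ times its empirical quadratic risk, plus a term of order $(\|\mathbf W\|^2+\ln\frac1\delta)/m$. We show that no such bound can hold, and we find the correct one. Our main result (Theorems 3 and 8) is that a uniform bound with leading terms

$$2a\cdot(\text{empirical quadratic risk})+2b\,\frac{\|\mathbf W\|^2}{m}\ln\Big(1+\frac{m}{\|\mathbf W\|^2}\Big)$$

holds in every dimension when $b(1-e^{-a/b})>1$, and fails when $b(1-e^{-a/b})<1$.

The closest uniform bounds are the following. For scalar predictors and smooth losses, Srebro et al. (2010) obtain a bound of this type with a factor $\ln^3m$ and a large constant. The multi-output bounds of Reeve & Kabán (2020) also depend on the output dimension. For binary classification with a margin, Larsen & Schalburg (2025) obtain the optimal order, with unspecified constants. The PAC-Bayes bounds of Cantelobre et al. (2020) concern stochastic structured predictors. Our bound applies to deterministic predictors, is free of both dimensions, and has optimal leading constants.

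Our second result (Theorem 7) recovers, for ridge regression, the rate that Giguère et al. claimed. Leave-one-out arguments give such guarantees in expectation (Zhang, 2003; Mourtada & Rosasco, 2022). Uniform stability gives high-probability bounds without logarithms (Nguyen-Cung & Nguyen, 2026), but its stability term does not vanish at the weak regularization considered here. Stable compression removes the logarithm for the hard-margin SVM (Hanneke & Kontorovich, 2021), but the ridge predictor depends on all the examples. We use a construction from quantum query complexity instead.

## 2. From the Prediction Risk to the Quadratic Risk

The training set $S$ consists of $m$ examples $z_i=(x_i,y_i)$ drawn independently from a distribution $D$ on $\mathcal X\times\mathcal Y$. The feature maps $X:\mathcal X\to\mathcal H_{\mathcal X}$ and $Y:\mathcal Y\to\mathcal H_{\mathcal Y}$ take values in separable real Hilbert spaces, and $\|X(x)\|\le1$. A predictor is a Hilbert–Schmidt operator $\mathbf W:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal Y}$, with Hilbert–Schmidt norm $\|\mathbf W\|$. Its output $y_{\mathbf W}(x)$ is a minimizer of $\|Y(y)-\mathbf WX(x)\|$ over $y$, which we assume to exist and to be measurable.

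As in Giguère et al. (2013), the prediction loss satisfies $0\le L(y,y')\le\min\{1,\frac12\|Y(y)-Y(y')\|^2\}$. These assumptions are in force throughout, and $\delta\in(0,1)$. The residual, the prediction risk, and the empirical quadratic risk are

$$r_{\mathbf W}(z)\overset{\rm def}=Y(y)-\mathbf WX(x),\qquad R_L(\mathbf W)\overset{\rm def}=\mathop{\mathbf E}_{z\sim D}L(y_{\mathbf W}(x),y),\qquad R_S(\mathbf W)\overset{\rm def}=\frac1m\sum_{i=1}^m\|r_{\mathbf W}(z_i)\|^2.$$

The triangle inequality gives $\|Y(y)-Y(y_{\mathbf W}(x))\|\le2\|r_{\mathbf W}(z)\|$, as in their Lemma 1. Hence

$$L(y_{\mathbf W}(x),y)\le\min\{1,\,2\|r_{\mathbf W}(z)\|^2\}.\tag{1}$$

Our upper bounds use no other property of $L$, so they also apply to the clipped quadratic loss on the right of (1).

For finite-dimensional spaces with $\|X(x)\|=1$, their Theorem 4 asserts that, with probability at least $1-\delta$, every $\mathbf W$ satisfies

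$$R_L(\mathbf W)\le\frac{5e}{e-1}\left[1-\exp\left(-2R_S(\mathbf W)-\frac{\frac98\|\mathbf W\|^2+\ln\frac1\delta}{m}\right)\right].\tag{2}$$

We test this on a coupon-collector problem, of the kind used for lower bounds in classification (Auer & Ortner, 2007; Grønlund et al., 2020). In the *$N$-point problem*, the input $x$ is uniform on $\{1,\dots,N\}$, and $X(x)=e_x$ is the corresponding basis vector of $\mathbb R^N$. The outputs are $0$ and $1$, with $Y(0)=0$ and $Y(1)=\sqrt2$. The loss is the zero-one loss, and the correct output is always $0$.

Let $n_x$ be the number of occurrences of $x$ in $S$. Given $n_x$, any other count is binomial with $m-n_x$ trials. For each $k$, the events $\{n_x\le k\}$ are therefore pairwise negatively correlated, so

$$\operatorname{Var}\,|\{x:n_x\le k\}|\ \le\ \mathbf E\,|\{x:n_x\le k\}|.\tag{3}$$

**Proposition 1.** *In the $N$-point problem with $N=10^8$, $m=15N$, and $\delta=1/2$, Inequality (2) fails for some $\mathbf W$ with probability at least $29/30$.*

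*Proof.* The expected number of unseen inputs is $N(1-1/N)^{15N}>30$. By (3) and Chebyshev's inequality, some input $x$ is unseen with probability at least $29/30$. The predictor $\mathbf W=e_x^\intercal$ has norm $1$, empirical quadratic risk $0$, and prediction risk $15/m$. The right side of (2) is at most $\frac{5e}{e-1}(\frac98+\ln2)/m<14.4/m$. □

The error lies in their Equation (6), a Gaussian integral that carries a spurious power of the posterior's standard deviation. Without that factor, the dimension-dependent terms of their proof cannot cancel. (All numbers refer to the conference version.)

A different line of work bounds the excess risk of the regression approach over the Bayes predictor (Ciliberto et al., 2016; Cabannes et al., 2021). Those rates need assumptions on $D$, and they neither imply nor follow from the bounds below.

## 3. PAC-Bayes with Thermal States

A Gaussian posterior of variance $\nu$ adds noise of order $\nu$ to each output coordinate, at a divergence cost of order $\|\mathbf W\|^2/\nu$. We make two changes. First, we project the output on one random direction, which removes the dimension. Second, we replace the prior and the posterior by operators, which reduces the cost to order $\|\mathbf W\|^2\ln(1+1/\nu)$.

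### 3.1. The Risk Bound

A *density operator* is a positive semi-definite operator of trace one on a separable complex Hilbert space. We write $\mathrm{KL}(Q,P)\overset{\rm def}=\operatorname{tr}Q\ln Q-\operatorname{tr}Q\ln P$ when both traces are finite. The next theorem is an operator form of the bound of Zhang (2006), proved by the method of Tropp (2012). Caro et al. (2023) have used this divergence to study learning from quantum data.

**Theorem 2.** *Let $P$ be an injective density operator, and let $\mathcal Q$ be a countable family of density operators for which $\mathrm{KL}(Q,P)$ is defined. Let $(A_z)$ be a measurable family of positive semi-definite self-adjoint operators, possibly unbounded. Put*

$$\Xi(Q)\overset{\rm def}=-m\ln\mathop{\mathbf E}_{z\sim D}\operatorname{tr}(Qe^{-A_z})-\sum_{i=1}^m\operatorname{tr}(QA_{z_i})-\mathrm{KL}(Q,P).$$

*Then $\mathbf E_S\exp\sup_{Q\in\mathcal Q}\Xi(Q)\le1$.*

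*Proof.* Suppose first that the dimension is finite, and let $B=\mathbf E_ze^{-A_z}$. Lieb (1973) proved that $G\mapsto\operatorname{tr}\exp(H+\ln G)$ is concave on positive definite matrices for every Hermitian $H$. Thus $\mathbf E_z\operatorname{tr}e^{H-A_z}\le\operatorname{tr}e^{H+\ln B}$. Applying this once for each example gives

$$\mathbf E_S\operatorname{tr}\exp\Big(\ln P-m\ln B-\sum_iA_{z_i}\Big)\le\operatorname{tr}P=1.$$

The Gibbs variational principle states that $\operatorname{tr}QH-\mathrm{KL}(Q,P)\le\ln\operatorname{tr}e^{\ln P+H}$. Jensen's inequality gives $\operatorname{tr}Q\ln B\le\ln\operatorname{tr}QB$. Together they show that the trace inside the expectation is at least $e^{\Xi(Q)}$ for every $Q$.

Next let the dimension be infinite and the $A_z$ uniformly bounded. Compress all operators to the span of the first $k$ eigenvectors of $P$, and renormalize $P$ and $Q$ to obtain $P_k$ and $Q_k$ (the latter for $k$ large enough). Then $Q_k\to Q$ in trace norm, and the compressions of $A_z$ converge strongly and boundedly. Hence the first two terms of $\Xi$ converge. So does $\operatorname{tr}Q_k\ln P_k$. Fatou's lemma, applied to the eigenvalues, gives $\limsup\operatorname{tr}Q_k\ln Q_k\le\operatorname{tr}Q\ln Q$. The lower limit of the compressed functional is thus at least $\Xi(Q)$, and Fatou's lemma over $S$ proves the claim.

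For unbounded $A_z$, apply this to $\min(A_z,k)$ and use Fatou's lemma again. □

Our posteriors are the displaced thermal states of quantum optics (Glauber, 1963). We recall the facts we need. For $v\in\mathbb C^d$, define the unit vector $\psi(v)\in\ell_2(\mathbb N^d)$ by

$$\psi(v)_{n_1,\dots,n_d}\overset{\rm def}=e^{-\|v\|^2/2}\prod_{k=1}^d\frac{v_k^{n_k}}{\sqrt{n_k!}}.$$

These vectors span a dense subspace, and $\langle\psi(v)|\psi(v')\rangle=\exp(-\frac12\|v-v'\|^2+\mathrm i\operatorname{Im}\langle v|v'\rangle)$. It follows that, for each unitary matrix $U$ and each $w$, some unitary operator sends every $\psi(v)$ to $\psi(Uv+w)$, up to a phase.

Let $\zeta$ be a standard complex Gaussian vector, normalized by $\mathbf E|\zeta_k|^2=1$. For $\nu>0$, put

$$Q_w\overset{\rm def}=\mathbf E_\zeta\,\psi(w+\sqrt\nu\zeta)\,\psi(w+\sqrt\nu\zeta)^\dagger,\qquad P\overset{\rm def}=Q_0.$$

Integration in polar coordinates shows that $P$ is diagonal, with entries $\prod_k\nu^{n_k}/(1+\nu)^{n_k+1}$. The operator $Q_w$ is unitarily equivalent to $P$, so the two have the same entropy. The squared moduli of the coordinates of $\psi(v)$ form a product of Poisson laws with means $|v_k|^2$. Thus $\sum_kn_k$ has mean $\|w\|^2+d\nu$ under $Q_w$, and

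$$\mathrm{KL}(Q_w,P)=\|w\|^2\ln(1+1/\nu).\tag{4}$$

Finally, take a unit vector $u\in\mathbb R^d$ and $\eta\in\mathbb C$. Choose, measurably, a map $v\mapsto Uv+w$ whose first coordinate is $u^\intercal v-\eta$. Conjugating multiplication by $n_1$ with the associated unitary gives an operator $N_{u,\eta}\succeq0$. Its spectral distribution in $\psi(v)$ is Poisson with mean $|u^\intercal v-\eta|^2$.

**Theorem 3.** *For any $D$, any $\lambda>0$, and any $\epsilon>0$, with probability at least $1-\delta$ over $S\sim D^m$, every predictor $\mathbf W$ satisfies*

$$R_L(\mathbf W)\le\left(\frac1{1-e^{-\lambda}}+\epsilon\right)\left[2\lambda R_S(\mathbf W)+\frac{2\|\mathbf W\|^2}{m}\ln\left(e+\frac{e\lambda m}{\epsilon\|\mathbf W\|^2}\right)+\frac{2+\ln\frac1\delta}{\epsilon m}\right],$$

*where the middle term is $0$ for $\mathbf W=0$.*

*Proof.* Let $\theta=1-e^{-\lambda}$. For $\nu>0$, define

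$$\Xi_\nu(\mathbf W)\overset{\rm def}=-m\ln\mathop{\mathbf E}_{z\sim D}\frac1{1+\theta(\nu+2\epsilon\|r_{\mathbf W}(z)\|^2)}-m\lambda\big(\nu+2\epsilon R_S(\mathbf W)\big)-2\epsilon\|\mathbf W\|^2\ln\Big(1+\frac1\nu\Big).$$

We claim that

$$\mathbf E_S\exp\sup_{\mathbf W}\Xi_\nu(\mathbf W)\le1.\tag{5}$$

By continuity, the supremum may be restricted to a countable dense set.

Suppose first that both feature spaces are finite-dimensional. By appending an input coordinate that the predictors ignore, we may assume $\|X(x)\|=1$. Let $g$ be a standard complex Gaussian vector of the output dimension, independent of $S$ and $\zeta$. For each fixed $g$, apply Theorem 2 with

$$A_z=\lambda N_{X(x),\,\sqrt{2\epsilon}\,g^\intercal Y(y)}$$

and with the posteriors $Q_w$, where $w=\sqrt{2\epsilon}\,\mathbf W^\intercal g$. The mean and the Laplace transform of the Poisson law give

$$\operatorname{tr}(Q_wA_z)=\lambda\,\mathbf E_\zeta\Lambda,\qquad\operatorname{tr}(Q_we^{-A_z})=\mathbf E_\zeta e^{-\theta\Lambda},\qquad\Lambda\overset{\rm def}=\big|\sqrt\nu\,\zeta^\intercal X(x)-\sqrt{2\epsilon}\,g^\intercal r_{\mathbf W}(z)\big|^2.$$

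Over the joint draw of $(g,\zeta)$, the variable $\Lambda$ is exponential with mean $\nu+2\epsilon\|r_{\mathbf W}(z)\|^2$. Moreover, $\mathbf E_g\|w\|^2=2\epsilon\|\mathbf W\|^2$. By (4) and the convexity of $-\ln$, we get $\Xi_\nu(\mathbf W)\le\mathbf E_g\Xi(Q_w)$. Therefore $\exp\sup_{\mathbf W}\Xi_\nu(\mathbf W)\le\mathbf E_g\exp\sup_{\mathbf W}\Xi(Q_w)$, and averaging over $S$ gives (5).

In general, project both feature maps and each predictor on the first $d$ basis vectors of the two spaces. As $d\to\infty$, the residuals and the norms converge. By dominated convergence, so does $\Xi_\nu(\mathbf W)$ for each $\mathbf W$. Fatou's lemma then gives (5).

For each integer $k\ge1$, apply Markov's inequality to (5) with $\nu=k/(\lambda m)$ and failure probability $\delta e^{-k}$. These probabilities sum to less than $\delta$. Since $-\ln u\ge1-u$, with probability at least $1-\delta$ we have, for all $k$ and $\mathbf W$,

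$$\mathop{\mathbf E}_{z\sim D}\frac{2\theta\epsilon\|r_{\mathbf W}(z)\|^2}{1+2\theta\epsilon\|r_{\mathbf W}(z)\|^2}\le2\epsilon\lambda R_S(\mathbf W)+\frac{2\epsilon\|\mathbf W\|^2\ln(1+\lambda m/k)+2k+\ln\frac1\delta}{m}.$$

By (1), the left side is at least $\frac{\theta\epsilon}{1+\theta\epsilon}R_L(\mathbf W)$. Taking $k=\lfloor\epsilon\|\mathbf W\|^2\rfloor+1$ completes the proof. □

For example, $\lambda=1$ and $\epsilon=0.4$ give

$$R_L(\mathbf W)\le4R_S(\mathbf W)+\frac{4\|\mathbf W\|^2\ln(e+7m/\|\mathbf W\|^2)+10+5\ln\frac1\delta}{m}.$$

Smaller values of $\lambda$ bring the coefficient of $R_S(\mathbf W)$ arbitrarily close to $2$.

### 3.2. The Risk Bound Minimizer

For $C>0$, let $\mathbf W_S$ be the predictor of Cortes et al. (2007), which minimizes $C\sum_i\|r_{\mathbf W}(z_i)\|^2+\|\mathbf W\|^2$. It is characterized by

$$\mathbf W_S=C\sum_ir_{\mathbf W_S}(z_i)\,X^\dagger(x_i),\tag{6}$$

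where $X^\dagger(x)$ is the dual of $X(x)$. The complexity term of Theorem 3 has a positive derivative in $\|\mathbf W\|^2$. Hence every nonzero minimizer of that bound satisfies (6) for some $C>0$, and the corrected bound still leads to ridge regression.

## 4. Ridge Regression with Low-Degree Approximation

We now remove the complexity term for $\mathbf W_S$. The idea is to let a sign vector $\sigma\in\{-1,+1\}^n$ select the training set from a larger sample, and to encode the resulting predictor as a unit vector $\Psi_\sigma$. We show that this vector is close to a polynomial of low degree in $\sigma$. Such a polynomial can rarely distinguish many selected examples from unselected ones. All Hilbert spaces in this section are real.

A *certificate* for a family of unit vectors $(\Psi_\sigma)$ is a family of vectors $a_\sigma=\bigoplus_{i=1}^na_{\sigma,i}$ such that

$$1-\langle\Psi_\sigma|\Psi_{\sigma'}\rangle=\sum_{i=1}^n(1-\sigma_i\sigma_i')\langle a_{\sigma,i}|a_{\sigma',i}\rangle\qquad\text{for all }\sigma,\sigma'.\tag{7}$$

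This is the constraint of the quantum adversary bound (Lee et al., 2011). The next lemma is a version of the construction of Belovs & Yolcu (2023).

**Lemma 4.** *If (7) holds, then for each integer $K\ge1$ there is a vector-valued polynomial $f$ of degree less than $K$ such that $\|f(\sigma)\|\le1$ and $\|f(\sigma)-\Psi_\sigma\|^2\le\|a_\sigma\|^2/K$ for all $\sigma$.*

*Proof.* Let $Z_\sigma$ multiply the $i$th summand by $\sigma_i$. By (7), the families $(1,Z_\sigma a_\sigma)$ and $(\Psi_\sigma,a_\sigma)$ have the same Gram matrix. So a linear contraction $\Gamma$, independent of $\sigma$, maps the first to the second. Put $b_0=0$ and $(f_k,b_{k+1})=\Gamma(1,Z_\sigma b_k)$. Then $f_k$ has degree at most $k$ in $\sigma$, and

$$\|f_k\|^2+\|b_{k+1}\|^2\le1+\|b_k\|^2,\qquad\|\Psi_\sigma-f_k\|^2+\|a_\sigma-b_{k+1}\|^2\le\|a_\sigma-b_k\|^2.$$

Sum over $k<K$ and take $f=\frac1K\sum_{k<K}f_k$. □

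The next lemma uses exponential weights in the manner of Combes & Thomas (1973). We write $\|\cdot\|_2$ for the $L_2$ norm under the uniform law on the cube. Given $\kappa,\alpha_0>0$, let $\alpha(\tau)$ solve $\alpha'=-\kappa\sinh2\alpha$ with $\alpha(0)=\alpha_0$. This function decreases to $0$. Put $J_\tau=\frac12\int_0^\tau(1-e^{-2\alpha(s)})\,ds$. A change of variables gives

$$J_\infty=\frac1{2\kappa}\int_0^{\alpha_0}(1-\tanh\alpha)\,d\alpha\ \ge\ \frac1{2\kappa}\Big(\alpha_0-\frac{\alpha_0^2}2\Big).\tag{8}$$

**Lemma 5.** *Let $G_{i,+},G_{i,-}\succeq0$ satisfy $G_{i,+}+G_{i,-}\preceq\kappa I$ for each $i$, and $\sum_i(G_{i,+}+G_{i,-})\preceq qI$. Let $B_\sigma=\sum_i\sigma_i(G_{i,-}-G_{i,+})$. For any polynomial $f$ of degree at most $K$ and any $\tau\ge0$,*

$$\|e^{\tau B_\sigma}f(\sigma)\|_2\le e^{\alpha_0K+q(\tau-J_\tau)}\|f\|_2.$$

*Proof.* Let $B$ act on functions of $\sigma$ by pointwise application of $B_\sigma$. Let $N_i$ project on the multilinear monomials that contain $\sigma_i$, and let $N=\sum_iN_i$. The matrices $\begin{pmatrix}e^{-\alpha}&\pm1\\\pm1&e^\alpha\end{pmatrix}$ are positive semi-definite. In the basis $(1,\sigma_i)$, this says that multiplication by $\pm\sigma_i$ is at most $e^{-\alpha}I+2\sinh(\alpha)N_i$. Tensoring with the operators $G_{i,\pm}$ and summing, we get

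$$B\preceq qe^{-\alpha}I+2\kappa\sinh(\alpha)N.$$

The operator $B$ changes the degree of each monomial by exactly one. So the symmetric part of $e^{\alpha N}Be^{-\alpha N}$ is $\cosh(\alpha)B$. For $h=e^{\alpha(\tau)N}e^{\tau B}f$, it follows that

$$\frac12\frac d{d\tau}\|h\|_2^2=\big\langle h\,\big|\,(\alpha'N+\cosh(\alpha)B)h\big\rangle\le qe^{-\alpha}\cosh(\alpha)\|h\|_2^2=q\Big(1-\frac{dJ_\tau}{d\tau}\Big)\|h\|_2^2.$$

Integrate, using $\|h(0)\|_2\le e^{\alpha_0K}\|f\|_2$ and $\|e^{\tau B}f\|_2\le\|h(\tau)\|_2$. □

Applying these two lemmas to many independent copies gives an inequality with no approximation error.

**Lemma 6.** *Suppose that (7) holds. Let $O_{i,\pm}\succeq0$ satisfy $O_{i,+}+O_{i,-}\preceq\kappa I$ and $O_{i,\sigma_i}\Psi_\sigma=0$ for all $i$ and $\sigma$. Let $O=\sum_i(O_{i,+}+O_{i,-})$. For any distribution $\mu$ on the cube, put*

$$T=\mathbf E_\mu\langle\Psi_\sigma|O\Psi_\sigma\rangle,\qquad V=\mathbf E_\mu\|a_\sigma\|^2,\qquad p=\mathbf E_\mu\ln\big(2^n\mu(\sigma)\big).$$

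*Then $T\le2\kappa V+\sqrt{2\kappa Tp}$.*

*Proof.* Fix $\eta,\tau,\alpha_0>0$. Asymptotic notation refers to $M\to\infty$. For $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^M)$, let $\Psi_{\boldsymbol\sigma}=\bigotimes_l\Psi_{\sigma^l}$. By telescoping, the vectors $\Psi_{\sigma^1}\otimes\dots\otimes\Psi_{\sigma^{l-1}}\otimes a_{\sigma^l,i}$ form a certificate for this family. Its squared norm is $\sum_l\|a_{\sigma^l}\|^2$.

Call $\boldsymbol\sigma$ *typical* if the averages over $l$ of the three quantities defining $T$, $V$, and $p$ are within $M^{-1/3}$ of these values. By Chebyshev's inequality, the typical set has $\mu^M$-probability $1-o(1)$. Its uniform probability is therefore at least $e^{-Mp-o(M)}$.

Let $O^{(M)}$ be the sum of the copies of $O$ acting on the $M$ factors. After centering, these copies send $\Psi_{\boldsymbol\sigma}$ to mutually orthogonal vectors. Hence, for typical $\boldsymbol\sigma$,

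$$\|(O^{(M)}-MT)\Psi_{\boldsymbol\sigma}\|\le\kappa n\sqrt M+M^{2/3}=o(M).$$

Let $\Pi$ be the spectral projection of $O^{(M)}$ on $[0,M(T+\eta)]$. Then $\|(I-\Pi)\Psi_{\boldsymbol\sigma}\|=o(1)$, uniformly on the typical set.

Write $O^l_{i,\pm}$ for $O_{i,\pm}$ acting on factor $l$. The operators $\Pi O^l_{i,\pm}\Pi$ satisfy the hypotheses of Lemma 5 with $q=M(T+\eta)$. Their signed sum is $B_{\boldsymbol\sigma}=\Pi B^0_{\boldsymbol\sigma}\Pi$, where $B^0_{\boldsymbol\sigma}$ is the signed sum without the projections. We have $\|B^0_{\boldsymbol\sigma}\|\le\kappa nM$. The hypothesis $O_{i,\sigma_i}\Psi_\sigma=0$ gives $B^0_{\boldsymbol\sigma}\Psi_{\boldsymbol\sigma}=O^{(M)}\Psi_{\boldsymbol\sigma}$. Thus, on the typical set, $\|(B_{\boldsymbol\sigma}-MT)\Psi_{\boldsymbol\sigma}\|=o(M)$. If $E_{\boldsymbol\sigma}$ is the spectral projection of $B_{\boldsymbol\sigma}$ on $[M(T-\eta),\infty)$, we conclude that $\|E_{\boldsymbol\sigma}\Psi_{\boldsymbol\sigma}\|=1-o(1)$.

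Take $f$ from Lemma 4 with $K=\lceil M(V+2\eta)\rceil$. For large $M$ and typical $\boldsymbol\sigma$,

$$\|E_{\boldsymbol\sigma}f(\boldsymbol\sigma)\|\ge1-o(1)-\sqrt{\frac{V+\eta}{V+2\eta}}\ge c>0,$$

where $c$ does not depend on $M$. Lemma 5 now yields

$$c\,e^{\tau M(T-\eta)-Mp/2-o(M)}\le\|e^{\tau B_{\boldsymbol\sigma}}f(\boldsymbol\sigma)\|_2\le e^{\alpha_0K+M(T+\eta)(\tau-J_\tau)}.$$

Take logarithms and divide by $M$. Let $M\to\infty$, then $\eta\to0$, then $\tau\to\infty$. We obtain $TJ_\infty\le\alpha_0V+p/2$. By (8), this gives $T\le2\kappa V+\alpha_0T/2+\kappa p/\alpha_0$. It remains to take the infimum over $\alpha_0$. □

### 4.1. The Risk Bound

To apply Lemma 6, we construct a certificate in which each unselected example has bounded cost, however large its residual. For this reason, the next theorem needs no bound on $\|\mathbf W_S\|$ or on the output kernel.

**Theorem 7.** *For any $D$, any $C>0$, and any $\epsilon>0$, each of the following holds with probability at least $1-\delta$ over $S\sim D^m$:*

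$$R_L(\mathbf W_S)\le2(1+\epsilon)^2\left[(1+C)^2R_S(\mathbf W_S)+\frac{\ln(2\sqrt m/\delta)}{\epsilon^2m}\right],\tag{9}$$

$$R_L(\mathbf W_S)\le2(1+\epsilon)^2\left[4(1+C)^2R_S(\mathbf W_S)+\frac{2\ln(1/\delta)}{\epsilon^2m}\right].\tag{10}$$

*Proof.* Fix $2m$ examples $z_j$ and place them in slots $(i,\pm)$. For (9), take $\kappa=1$ and $n=2m$, and fill only the slots $(i,+)$. For (10), take $\kappa=2$ and $n=m$, and fill all slots. Let $S_\sigma$ consist of the examples in the slots $(i,\sigma_i)$. Let $\mathbf W_\sigma$ be the ridge predictor trained on $S_\sigma$, and write $r_{\sigma,j}=r_{\mathbf W_\sigma}(z_j)$. Set

$$(u_{\sigma,j},v_{\sigma,j})=\begin{cases}(r_{\sigma,j},0)&\text{if }j\in S_\sigma,\\(0,r_{\sigma,j})&\text{otherwise.}\end{cases}$$

We first write ridge regression as an interpolation problem. Let $\xi_j=(\sqrt C X(x_j),e_j)\in\mathcal H_{\mathcal X}\oplus\mathbb R^{2m}$, so that $\|\xi_j\|^2\le1+C$. Let $\mathbf U_\sigma=\sum_ju_{\sigma,j}\xi_j^\dagger$. Equation (6) gives $\mathbf U_\sigma\xi_j=Y(y_j)-v_{\sigma,j}$. Consequently,

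$$\|\mathbf U_\sigma-\mathbf U_{\sigma'}\|^2=\sum_j\langle u_{\sigma,j}-u_{\sigma',j}|v_{\sigma',j}-v_{\sigma,j}\rangle=\sum_j\big(\langle u_{\sigma,j}|v_{\sigma',j}\rangle+\langle v_{\sigma,j}|u_{\sigma',j}\rangle\big).\tag{11}$$

Let $\mathbf U_{\sigma,j}$ be the orthogonal projection of $\mathbf U_\sigma$ on the affine space $\mathcal A_j=\{\mathbf U:\mathbf U\xi_j=Y(y_j)\}$. The squared distance from $\mathbf U_\sigma$ to this space is $d_{\sigma,j}=\|v_{\sigma,j}\|^2/\|\xi_j\|^2$.

Let $\Phi$ be a feature map of the Gaussian kernel $e^{-\|\mathbf U-\mathbf U'\|^2}$, and let $\Phi_\tau(\mathbf U)=\Phi(\sqrt\tau\,\mathbf U)$. By Pythagoras' theorem,

$$\langle\Phi_\tau(\mathbf U_\sigma)|\Phi_\tau(\mathbf U)\rangle=e^{-\tau d_{\sigma,j}}\langle\Phi_\tau(\mathbf U_{\sigma,j})|\Phi_\tau(\mathbf U)\rangle\qquad\text{for all }\mathbf U\in\mathcal A_j.\tag{12}$$

Put $\gamma=\epsilon(1+C)$ and $\Psi_\sigma=\Phi_\gamma(\mathbf U_\sigma)$. To the slot of example $j$, assign the projection $O_j$ on the orthogonal complement of $\Phi_\gamma(\mathcal A_j)$. To empty slots, assign $0$. By (12), $(I-O_j)\Psi_\sigma=e^{-\gamma d_{\sigma,j}}\Phi_\gamma(\mathbf U_{\sigma,j})$. So $O_j\Psi_\sigma=0$ for $j\in S_\sigma$. For $j\notin S_\sigma$, Inequality (1) gives

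$$\langle\Psi_\sigma|O_j\Psi_\sigma\rangle=1-e^{-2\gamma d_{\sigma,j}}\ge1-e^{-2\epsilon\|r_{\sigma,j}\|^2}\ge\frac\epsilon{1+\epsilon}L(y_{\mathbf W_\sigma}(x_j),y_j).\tag{13}$$

We now construct the certificate. For $\omega>0$, define a square-integrable function of $\tau\in[0,\gamma]$ by

$$c_{\sigma,j}(\tau)=e^{-\tau d_{\sigma,j}}\,(\omega u_{\sigma,j}+\omega^{-1}v_{\sigma,j})\otimes\Phi_\tau(\mathbf U_{\sigma,j}).$$

If $j\in S_\sigma\setminus S_{\sigma'}$, then $\mathbf U_\sigma\in\mathcal A_j$, and (12) shows that

$$\langle c_{\sigma,j}|c_{\sigma',j}\rangle=\langle u_{\sigma,j}|v_{\sigma',j}\rangle\int_0^\gamma e^{-\tau\|\mathbf U_\sigma-\mathbf U_{\sigma'}\|^2}d\tau.$$

Only the examples in exactly one of $S_\sigma$ and $S_{\sigma'}$ contribute to (11). Hence the sum of $\langle c_{\sigma,j}|c_{\sigma',j}\rangle$ over these examples is $1-e^{-\gamma\|\mathbf U_\sigma-\mathbf U_{\sigma'}\|^2}=1-\langle\Psi_\sigma|\Psi_{\sigma'}\rangle$. Thus (7) holds with $a_{\sigma,i}=2^{-1/2}\bigoplus_jc_{\sigma,j}$, where $j$ ranges over the examples in the slots $(i,\pm)$. Direct integration gives

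$$2\|a_\sigma\|^2=\omega^2\gamma\sum_{j\in S_\sigma}\|r_{\sigma,j}\|^2+\frac1{2\omega^2}\sum_{j\notin S_\sigma}\|\xi_j\|^2\big(1-e^{-2\gamma d_{\sigma,j}}\big).$$

For a distribution $\mu$, let $A=\mathbf E_\mu\sum_{j\in S_\sigma}\|r_{\sigma,j}\|^2$. In the notation of Lemma 6, we have $2V\le\omega^2\gamma A+(1+C)T/(2\omega^2)$. The infimum of the right side over $\omega$ is $(1+C)\sqrt{2\epsilon AT}$. The lemma therefore gives

$$\sqrt T\le\kappa(1+C)\sqrt{2\epsilon A}+\sqrt{2\kappa p}.$$

Using $(s+t)^2\le(1+\epsilon)(s^2+t^2/\epsilon)$ and (13), we obtain

$$\mathbf E_\mu\sum_{j\notin S_\sigma}L(y_{\mathbf W_\sigma}(x_j),y_j)\le2(1+\epsilon)^2\Big[\kappa^2(1+C)^2A+\frac{\kappa p}{\epsilon^2}\Big].\tag{14}$$

Finally, draw the examples $\mathbf z\sim D^{2m}$ and an independent uniform $\sigma$. Let $\mathcal E$ be the event that $S_\sigma$ has $m$ elements and violates the inequality to be proved. We may assume $\Pr(\mathcal E)>0$. Apply (14) with $\mu$ equal to the law of $\sigma$ given $\mathbf z$ and $\mathcal E$. Then $p=-\ln\Pr(\mathcal E\mid\mathbf z)$, and Jensen's inequality gives $\mathbf E[p\mid\mathcal E]\le-\ln\Pr(\mathcal E)$.

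Given $\sigma$ and $S_\sigma$, the unselected examples are independent draws from $D$. Averaging (14) conditionally on $\mathcal E$, and writing $S=S_\sigma$, we get

$$\mathbf E\Big[\frac{R_L(\mathbf W_S)}{2(1+\epsilon)^2}-\kappa^2(1+C)^2R_S(\mathbf W_S)\ \Big|\ \mathcal E\Big]\le\frac{\kappa}{\epsilon^2m}\ln\frac1{\Pr(\mathcal E)}.$$

All terms are integrable, because $R_S(\mathbf W_S)$ is bounded on $\mathcal E$. On $\mathcal E$, the integrand exceeds the second term in the brackets of the violated inequality. For (10), this gives $\Pr(\mathcal E)\le\delta$, as required. For (9), it gives $\Pr(\mathcal E)\le\delta/(2\sqrt m)$, and we divide by $\Pr(|S_\sigma|=m)=\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. □

The right side of (2) is minimized by $\mathbf W_S$ with $C=16/9$. For this predictor, (10) proves the claimed rate, with larger constants but without the term $\|\mathbf W\|^2/m$. We do not know whether (2) holds for it with the original constants.

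## 5. Tightness Results

Call a pair $(a,b)$ of positive numbers *valid* if there is a constant $c=c(a,b)$ with the following property. For every problem as in Section 2, every $m$, and every $\delta$, with probability at least $1-\delta$, all predictors satisfy

$$R_L(\mathbf W)\le2aR_S(\mathbf W)+\frac{2b\|\mathbf W\|^2}m\ln\Big(1+\frac m{\|\mathbf W\|^2}\Big)+c\,\frac{\|\mathbf W\|^2+\ln(e/\delta)}m.\tag{15}$$

**Theorem 8.** *The pair $(a,b)$ is valid if $b(1-e^{-a/b})>1$, and is not valid if $b(1-e^{-a/b})<1$. In the second case, fix any $c$, any $\delta$, and any positive integers $j=j(m)=o(m)$. In suitable $N$-point problems, with probability tending to one as $m\to\infty$, Inequality (15) fails for a predictor with $\|\mathbf W\|^2=\Theta(j)$.*

*Proof.* Let $\lambda=a/b$. For the first claim, use Theorem 3 with $\epsilon=b-1/(1-e^{-\lambda})>0$, together with

$$\ln(e+e\lambda u/\epsilon)\le\ln(1+u)+1+\ln(1+\lambda/\epsilon).$$

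For the second claim, let $\beta=1-e^{-\lambda}-\lambda e^{-\lambda}>0$. Then $ae^{-\lambda}+b\beta=b(1-e^{-\lambda})<1$. So we can choose $\beta'>\beta$ and $h>1/\sqrt2$ with $2h^2(ae^{-\lambda}+b\beta')<1$. Take $N=\lceil\beta'm/\ln(m/j)\rceil$, and let $\rho=m/N\sim\ln(m/j)/\beta'$ be the mean count of an input.

Let $k=\lfloor\rho e^{-\lambda}\rfloor$. Since $\rho\to\infty$ and $\rho=O(\ln m)$, Stirling's formula gives

$$\Pr(n_x\le k)\ge\binom mkN^{-k}(1-1/N)^{m-k}=(1+o(1))\frac{e^{-\rho}\rho^k}{k!}=e^{-(\beta+o(1))\rho}.$$

The expected number of inputs with $n_x\le k$ is thus at least $j\,e^{(\beta'-\beta+o(1))\rho}$. By (3) and Chebyshev's inequality, with probability tending to one there is a set $\mathcal J$ of $j$ such inputs.

The predictor $\mathbf W=h\sum_{x\in\mathcal J}e_x^\intercal$ errs exactly on $\mathcal J$. It satisfies

$$R_L(\mathbf W)=\frac{j\rho}m,\qquad R_S(\mathbf W)\le h^2e^{-\lambda}\frac{j\rho}m,\qquad\|\mathbf W\|^2=h^2j.$$

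The right side of (15) is therefore at most $[2h^2(ae^{-\lambda}+b\beta')+o(1)]\,j\rho/m$, which is less than $R_L(\mathbf W)$ for large $m$. □

In particular, no pair with $b<1$ is valid, so no change of constants can repair (2).

The constant $2(1+C)^2$, which (9) approaches as $\epsilon\to0$, is also optimal. Shift the outputs of the $N$-point problem to $Y(0)=h$ and $Y(1)=h-\sqrt2$, with $h>1/\sqrt2$, and take $N=m^3$. With probability tending to one, the training inputs are distinct, and (6) gives $R_S(\mathbf W_S)=h^2/(1+C)^2$. Every unseen input is mapped to the zero vector and decoded incorrectly, so $R_L(\mathbf W_S)\to1$. The ratio of the two risks approaches $2(1+C)^2$ as $h\downarrow1/\sqrt2$.

## 6. Conclusion

Any uniform guarantee of the form (15) must contain a logarithm. One logarithm suffices in every dimension, and the curve $b(1-e^{-a/b})=1$ separates the attainable leading constants from the unattainable ones. For ridge regression, the empirical quadratic risk and a confidence term alone bound the prediction risk. It remains open whether the pairs on the curve are valid, and whether the leading constant of (9) can be combined with the confidence term of (10).
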